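\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\bar{\mathbb{E}}}
\newcommand{\Gb}{\bar G}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\dto}{\overset{d}{\to}}

\title{Empirical likelihood ratio test on quantiles beyond the sample range under a density ratio model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sample of size $n$ says little about quantiles at levels far below $1/n$ unless its tail is modelled. Under a density ratio model (DRM), however, observations from a more dispersed population fall where those from the target population do not. We ask how far into the tail the empirical likelihood ratio test (ELRT) of Zhang, Zhu and Chen remains valid. For an arbitrary base distribution and an arbitrary sequence of levels, we give a necessary and sufficient condition for its chi-square limit, assuming only second moments of the basis function. For the usual basis functions, the most extreme admissible levels are $n^{-\gamma+o(1)}$, where $\gamma$ is an explicit function of the geometry of the natural parameter space. For normal populations, $\gamma$ is the largest variance divided by the variance of the target. No test can resolve tail probabilities with a larger exponent. Under a doubling condition on the tails, we also obtain the limiting distribution of the supremum of the ELRT statistic over the range of the pooled data. It is the Berk--Jones limit with $n$ replaced by an observable effective sample size. The resulting confidence band is asymptotically exact, and its relative width vanishes far outside the range of the target sample.
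\end{abstract}

\section{Introduction}\label{sec:intro}

Consider independent random samples from $m+1$ distributions $G_0,\ldots,G_m$ on the real line, with $m\ge1$. They satisfy the density ratio model (DRM) of Anderson \cite{And} if
\begin{equation}\label{DRM}
dG_k(x)=\exp\{\bth_k^\top\bq(x)\}\,dG_0(x),\qquad k=0,\ldots,m.
\end{equation}
Here $\bth_0=\mathbf 0$, the basis function $\bq$ is known and has first element $1$, and the base distribution $G_0$ is unspecified. Combined with the empirical likelihood (EL) of Owen \cite{Owen01}, the model lets every observation contribute to inference on every population.

Quantiles are a main application. Chen and Liu \cite{CL} studied the EL quantile estimators, and Zhang and Chen \cite{ZC} showed that they can reach parametric efficiency when one sample is much larger than the other. Zhang, Zhu and Chen \cite{ZZC} proved that the EL ratio test (ELRT) on quantiles has a chi-square limit. Yuan, Li and Wu \cite{YLW} added auxiliary estimating equations. The quantile level is fixed in all of these results. Zhuang, Yang and Chen \cite{ZYC} justified the bootstrap for the whole fitted distribution function. Their theorem controls absolute errors of order $n^{-1/2}$, so it does not resolve probabilities of smaller order.

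Design values and safety limits often involve much smaller probabilities. With one sample, EL has been developed for intermediate quantiles \cite{LGP}, and likelihood methods reach beyond the data by extrapolating a regularly varying tail \cite{PQ}. The idea of estimating small tail probabilities through a DRM is due to Kedem and co-authors, who fuse real and computer-generated samples \cite{KPSW}. We know of no limit theory for the ELRT under the DRM when the level tends to zero.

This paper determines how extreme the level may be. The answer can be a power of $n$ well below $1/n$, with no parametric form for the tail of $G_0$. For one population in the normal simulation design of \cite{ZZC}, the chi-square limit holds at level $n^{-\beta}$ for every $0<\beta<4$ and fails for every $\beta>4$.

Section~\ref{sec:problem} formulates the question. Section~\ref{sec:main} gives the criterion for the chi-square limit, the critical exponent and the confidence band. Section~\ref{sec:examples} works out examples, and Section~\ref{sec:power} compares the power of the ELRT with that of all other tests. The proofs are in Appendices~\ref{app:A} and~\ref{app:B}.

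\section{Research problem and proposed approach}\label{sec:problem}

Let the $k$th sample have size $n_k$, and put $n=\sum_kn_k$ and $\rho_k=n_k/n$. We list the pooled observations as $x_1,\ldots,x_n$, with $x_i$ drawn from $G_{k_i}$. Their minimum and maximum are $x_{(1)}$ and $x_{(n)}$. Fix a target population $r$ and consider
\begin{equation}\label{H0}
H_0:G_r(\xi)=\tau\quad\text{against}\quad H_1:G_r(\xi)\ne\tau,
\end{equation}
where $0<\tau<1$. Write $\bth=(\bth_1,\ldots,\bth_m)$, with true value $\bth^*$, and $h_k(x,\bth)=\exp\{\bth_k^\top\bq(x)\}$. If $G_0$ gives mass $p_i>0$ to the $i$th observation, the log-EL is
\[
\ell_n(\bth,G_0)=\sum_i\log p_i+\sum_i\bth_{k_i}^\top\bq(x_i),
\]
subject to $\sum_ip_ih_k(x_i,\bth)=1$ for all $k$. The null hypothesis adds the constraint
\[
\sum_ip_ih_r(x_i,\bth)\{\ind(x_i\le\xi)-\tau\}=0 .
\]
The ELRT statistic of \cite{ZZC} is
\[
R_n(\xi,\tau)=2\Big[\sup\ell_n(\bth,G_0)-\sup_{H_0}\ell_n(\bth,G_0)\Big].
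\]
Both suprema are global, and $R_n=\infty$ if the null constraints have no solution.

We leave the statistic unchanged and let the hypothesis move with $n$. Throughout, $\xi_n$ is a nonrandom sequence with $\tau_n=G_r(\xi_n)\in(0,1)$. We ask two questions. For which sequences does $R_n(\xi_n,\tau_n)$ converge to $\chi^2_1$? What critical value makes the test valid at all levels simultaneously?

Appendix B of \cite{ZZC} shows that the statistic is well defined when $\xi$ lies inside the range of the target sample. If $n\tau_n\to0$, this condition fails with probability tending to one. The relevant quantities turn out to be the pooled distribution and the expected number of pooled observations beyond $\xi$:
\[
\Gb=\sum_k\rho_kG_k,\qquad N_n(\xi)=n\min\{\Gb(\xi),1-\Gb(\xi)\}.
\]
We write $\E_k$ and $\Eb$ for expectations under $G_k$ and $\Gb$.

\section{Asymptotic properties of $R_n$ in the tails}\label{sec:main}

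\subsection{A representation of the statistic}

Define
\[
w_k(x,\bth)=\frac{\rho_kh_k(x,\bth)}{\sum_j\rho_jh_j(x,\bth)},\qquad w(x)=w_r(x,\bth^*).
\]
Then $\rho_r\,dG_r=w\,d\Gb$, so $w(x)$ is the share of the target among the observations near $x$. Let
\[
\cD_n(\bth)=\sum_i\log w_{k_i}(x_i,\bth),\qquad \Delta_n(\bth)=2\{\sup\cD_n-\cD_n(\bth)\}.
\]
Up to a constant, $\cD_n$ is the usual dual log-EL. We denote its maximizer by $\tilde\bth$. For numbers or vectors $z_1,\ldots,z_n$, let
\[
\cE\{z_i\}=\inf\Big\{-2\sum_i\log(np_i):\ p_i>0,\ \sum_ip_i=1,\ \sum_ip_iz_i=0\Big\}
\]
be the ordinary EL statistic for a zero mean. The next lemma is a form of the known equivalence between the DRM and logistic regression \cite{PP,QZ}.

\begin{lem}\label{lem:rep}
For every $\xi$ and every $\tau\in(0,1)$,
\begin{equation}\label{rep}
R_n(\xi,\tau)=\inf_{\bth}\Big[\Delta_n(\bth)+\cE\big\{w_r(x_i,\bth)[\ind(x_i\le\xi)-\tau]\big\}\Big].
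\end{equation}
In particular, $R_n(\xi,\tau)<\infty$ if and only if $x_{(1)}\le\xi<x_{(n)}$.
\end{lem}

\subsection{Asymptotic properties}

Let $W(u)=w\{\Gb^{-1}(u)\}$ for $0<u<1$. Each result uses some of the following assumptions.

\medskip\noindent{\bf Conditions:}
\begin{enumerate}[(i)]
\item The distributions $G_k$ satisfy \eqref{DRM}. Neither they nor the proportions $\rho_k\in(0,1)$ depend on $n$.
\item $\Eb\|\bq(X)\|^2<\infty$, and $\Eb[\bq(X)\bq^\top(X)]$ is positive definite.
\item $G_0$ is continuous. It is carried by an open interval on which $\bq$ is continuous and $w$ is piecewise monotone with finitely many pieces.
\item For some $C$ and all $0<u\le1/2$, we have $W(u)\le CW(u/2)$ and $W(1-u)\le CW(1-u/2)$.
\end{enumerate}

Three remarks explain their scope.
\begin{enumerate}
\item Fixed proportions are also used in the proofs of \cite{ZZC}; thus $n$ runs through the multiples of an integer. Condition (ii) is weaker than the exponential moment condition of that paper.
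\item For $\bq=(1,x,x^2)^\top$ and $\bq=(1,x,\log x)^\top$, Condition (iii) holds for every continuous $G_0$ and every $\bth^*$. Indeed, $w'$ is then an analytic logarithmico-exponential function. It either vanishes identically or has finitely many zeros \cite{Hardy}.
\item Condition (iv) is a doubling condition. It does not require a tail index or an extreme-value limit.
\end{enumerate}

The first theorem makes no assumption on the shape of the tails. Put
\[
\psi_n(x)=w(x)\{\ind(x\le\xi_n)-\tau_n\}.
\]

\begin{thm}\label{thm:iff}
Under Conditions (i) and (ii), the following statements are equivalent.
\begin{enumerate}[(a)]
\item $R_n(\xi_n,\tau_n)\dto\chi^2_1$.
\item For all sufficiently small $\alpha>0$, $\limsup_nP\{R_n(\xi_n,\tau_n)>\chi^2_1(1-\alpha)\}\le\alpha$, where $\chi^2_1(1-\alpha)$ is the $1-\alpha$ quantile of $\chi^2_1$.
\item $\displaystyle\frac{\E\max_i|\psi_n(x_i)|}{\E\big[\{\sum_i\psi_n^2(x_i)\}^{1/2}\big]}\to0$.
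\end{enumerate}
Suppose further that $l$ true hypotheses of the form \eqref{H0} each satisfy (c), and stack their functions $\psi_n$ into a vector $\boldsymbol\psi_n$. Rescale $\sum_i\boldsymbol\psi_n(x_i)\boldsymbol\psi_n^\top(x_i)$ to have unit diagonal. If its smallest eigenvalue exceeds a positive constant with probability tending to one, the joint ELRT statistic converges in distribution to $\chi^2_l$.
\end{thm}

Thus the chi-square calibration never fails by being merely conservative. Whenever the limit fails, the test over-rejects at arbitrarily small nominal levels.

Statement (c) is a condition of Lindeberg type, and such conditions are well known to be sufficient in EL theory \cite{Owen01,HMV,PS}. The main content of the theorem is necessity. Its closest relatives are the characterizations of asymptotic normality for self-normalized sums \cite{GGM,Mason}; our proof uses a change of measure by the EL ratio itself. The ratio in (c) also resembles the importance sampling diagnostic of \cite{CD}.

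We next find the smallest levels that can satisfy the criterion. Let
\[
\Theta=\big\{\boldsymbol\vartheta:\E_0\exp\{\boldsymbol\vartheta^\top\bq(X)\}<\infty\big\}
\]
be the natural parameter space, and define
\begin{equation}\label{gamma}
t_k=\sup\{t\ge0:\bth_k^*+t(\bth_k^*-\bth_r^*)\in\Theta\},\qquad
\gamma=1+\max_k\frac1{t_k},
\end{equation}
with $1/\infty=0$. The number $\log(1+1/t_k)$ is the Funk distance from $\bth_r^*$ to $\bth_k^*$ in the convex set $\Theta$ \cite{PT}. Hence $\gamma$ is large when some population, seen from the target, is close to the boundary of $\Theta$.

\begin{thm}\label{thm:reach}
Assume Conditions (i) to (iii) and, as in \cite{ZZC}, that every $\bth_k^*$ is an interior point of $\Theta$. Write $\underline\tau_n=\min(\tau_n,1-\tau_n)$.
\begin{enumerate}[(a)]
\item If $\beta>\gamma$ and $\underline\tau_n\le n^{-\beta}$ along a subsequence, then $N_n(\xi_n)\to0$ and $P\{R_n(\xi_n,\tau_n)=\infty\}\to1$ along that subsequence.
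\item There is a sequence $\xi_n$ such that
\[
R_n(\xi_n,\tau_n)\dto\chi^2_1\qquad\text{and}\qquad
\limsup_{n\to\infty}\frac{\log(1/\underline\tau_n)}{\log n}=\gamma .
\]
\end{enumerate}
\end{thm}

An upper limit appears in (b) because the tails of $G_0$ may oscillate. Under the doubling condition, all admissible sequences have a simple description.

\begin{thm}\label{thm:count}
Under Conditions (i) to (iv), $R_n(\xi_n,\tau_n)\dto\chi^2_1$ if and only if $N_n(\xi_n)\to\infty$.
\end{thm}

The divergence may be arbitrarily slow. None of the observations beyond $\xi_n$ needs to come from the target population.

\subsection{A simultaneous confidence band}

For one sample, the supremum of the EL statistic over $\xi$ is the statistic of Berk and Jones \cite{BJ}, which Owen \cite{Owen95} inverted to obtain a band. Its limiting distribution is given in \cite{BJ,WK}. Under the DRM the same limit holds once $n$ is replaced by
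\[
\hat n=\frac{n}{w_r(x_{(1)},\tilde\bth)\,w_r(x_{(n)},\tilde\bth)} .
\]
Put $\hat c_n(z)=2\log\log\hat n+\log\log\log\hat n+z$.

\begin{thm}\label{thm:band}
Assume Conditions (i) to (iv) and $\Eb\|\bq(X)\|^3<\infty$. For every real $z$,
\begin{equation}\label{gumbel}
P\Big\{\sup_{x_{(1)}\le\xi<x_{(n)}}R_n\big(\xi,G_r(\xi)\big)\le\hat c_n(z)\Big\}
\to\exp\Big(-\frac2{\sqrt\pi}\,e^{-z/2}\Big).
\end{equation}
Moreover, if $\kappa_n/\log\log n\to\infty$ and $\kappa_n\le n/2$, then
\begin{equation}\label{width}
\sup\bigg\{\frac{|\tau-G_r(\xi)|}{\min\{G_r(\xi),1-G_r(\xi)\}}:\ N_n(\xi)\ge\kappa_n,\ R_n(\xi,\tau)\le\hat c_n(z)\bigg\}=o_p(1).
\end{equation}
\end{thm}

Choose $z$ so that the limit in \eqref{gumbel} equals $1-\alpha$. Then $\{(\xi,\tau):R_n(\xi,\tau)\le\hat c_n(z)\}$ covers the graph of $G_r$ over the pooled range with probability tending to $1-\alpha$. Its horizontal sections are simultaneous confidence sets for the quantiles in that range. The calibration needs neither resampling nor a tail index estimate.

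\section{Examples}\label{sec:examples}

Suppose that $G_k$ has a smooth positive density $g_k$. We have $|(\log w)'|\le C\|\bq'\|$ and $\Gb'/\Gb\ge\min_kg_k/G_k$. Therefore, if $\|\bq'\|\le Cg_k/G_k$ near the lower endpoint for all $k$, then $d\log W/d\log u$ is bounded near $0$. This gives the first half of Condition (iv). The second half follows in the same way from $\|\bq'\|\le Cg_k/(1-G_k)$ near the upper endpoint.

In the first two examples the limits
\[
\gamma_-=\lim_{\Gb(x)\to0}\frac{\log G_r(x)}{\log\Gb(x)},\qquad
\gamma_+=\lim_{\Gb(x)\to1}\frac{\log\{1-G_r(x)\}}{\log\{1-\Gb(x)\}}
\]
exist. At level $\tau_n=n^{-\beta}$ we then have $N_n(\xi_n)=n^{1-\beta/\gamma_-+o(1)}$. By Theorem~\ref{thm:count}, the chi-square limit holds for $0<\beta<\gamma_-$ and fails for $\beta>\gamma_-$. The upper tail is governed by $\gamma_+$. The test itself uses only $\bq$, not the parametric family.

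\subsection{Normal distributions}

Let $G_k$ be normal with variance $\sigma_k^2$, and take $\bq=(1,x,x^2)^\top$. Both hazard rates above are of order $|x|$, so Condition (iv) holds, and
\[
\gamma_-=\gamma_+=\gamma=\max_k\sigma_k^2/\sigma_r^2 .
\]
The design of \cite{ZZC} has means $(0,0,1,1,2,2)$ and standard deviations $(1,1.2,1.3,1.5,2,1.5)$. Table~\ref{tab} lists its exponents. With $n_k=100$, about $9.4$ pooled observations are expected to exceed $5$, although $1-G_0(5)\approx2.9\times10^{-7}$.

The replacement of $n$ by $\hat n$ in Theorem~\ref{thm:band} is necessary. By \eqref{W2} and the last step of Appendix~\ref{app:B2}, $\log\hat n/\log n\to\gamma_-+\gamma_+-1$ in probability. A band calibrated with $n$ therefore has limiting coverage $(1-\alpha)^{\gamma_-+\gamma_+-1}$. For $G_0$ in this design, a nominal $95\%$ band would have limiting coverage $0.95^7\approx0.70$.

\subsection{Gamma distributions}

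Let $G_k$ be gamma with shape $\omega_k$ and scale $\sigma_k$, and take $\bq=(1,x,\log x)^\top$. Here $g_k/G_k\sim\omega_k/x$ at zero and $g_k/(1-G_k)\to1/\sigma_k$ at infinity. Condition (iv) holds, and
\[
\gamma_-=\omega_r/\min_k\omega_k,\qquad\gamma_+=\max_k\sigma_k/\sigma_r,\qquad\gamma=\max(\gamma_-,\gamma_+).
\]
The design of \cite{ZZC} has shapes $(5,5,6,6,7,7)$ and scales $(2,1.9,1.8,1.7,1.6,1.5)$.

\begin{table}[ht]
\centering
\caption{Critical exponents in the simulation designs of \cite{ZZC}.}\label{tab}
\begin{tabular}{lcccccc}
\toprule
Target $r$&0&1&2&3&4&5\\
\midrule
Normal, either tail&4.00&2.78&2.37&1.78&1.00&1.78\\
Gamma, lower tail&1.00&1.00&1.20&1.20&1.40&1.40\\
Gamma, upper tail&1.00&1.05&1.11&1.18&1.25&1.33\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Failure inside the pooled range}

Condition (iv) cannot be dropped from Theorem~\ref{thm:count}. Take $m=1$, $r=0$ and $\bq=(1,x)^\top$, with $g_1(x)=3x^{-4}$ and $g_0(x)\propto e^{-x}x^{-4}$ on $(1,\infty)$. Conditions (i) to (iii) hold, and $w(x)$ is of order $e^{-x}$. For $\xi_n=n^{1/4}$, the count $N_n(\xi_n)$ is of order $n^{1/4}$.

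The denominator in Theorem~\ref{thm:iff}(c) is at most $n\Eb|\psi_n|=O(e^{-\xi_n})$. The numerator is at least a constant times $e^{-\xi_n}$, because $(\xi_n,\xi_n+1)$ contains an observation with probability bounded away from zero. Hence the chi-square calibration fails, although many observations exceed $\xi_n$.

\section{Power property and comparison}\label{sec:power}

We state the power result for the lower tail; the upper tail is symmetric.

\begin{thm}\label{thm:power}
\begin{enumerate}[(a)]
\item Assume Conditions (i) to (iv), $\Gb(\xi_n)\to0$ and $N_n(\xi_n)\to\infty$. Let $v_n=(n\Eb\psi_n^2)^{1/2}/(n_r\tau_n)$. Then $v_n$ is of exact order $N_n(\xi_n)^{-1/2}$. For every real $\delta$,
\[
R_n\big(\xi_n,\tau_n(1+\delta v_n)\big)\dto\{N(0,1)+\delta\}^2 .
\]
\item For any DRM, any $\xi$ and any $c>0$, let $dG_k^c\propto\{1+(c-1)\ind(x\le\xi)\}\,dG_k$. These distributions form a DRM with the same basis function, and the odds of $G_r^c(\xi)$ are $c$ times those of $G_r(\xi)$. The rejection probabilities of any test under the two models differ by at most
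\[
|\sqrt c-1|\,\{n\Gb(\xi)\}^{1/2}.
\]
\end{enumerate}
\end{thm}

The ELRT thus detects relative errors of order $N_n(\xi_n)^{-1/2}$ in a tail probability, and no test that keeps its level can detect errors of smaller order. At levels $n^{-\beta}$ with $\beta>\gamma$, no test can distinguish $\tau_n$ from a fixed multiple of it. The exponent $\gamma$ is therefore a limit of the model as well as of the ELRT.

For a test based on the target sample alone, the bound in (b) holds with $n_r\tau_n$ in place of $n\Gb(\xi_n)$. In the first two examples of Section~\ref{sec:examples}, such a test is asymptotically powerless against a fixed multiple of $\tau_n=n^{-\beta}$ when $1<\beta<\gamma_-$. At the same levels the ELRT detects vanishing relative errors.

These conclusions are asymptotic, and we make no claim about finite-sample accuracy. Limits of the type \eqref{gumbel} are known to be approached slowly. The conclusions also require \eqref{DRM} to hold in the tail, where the target sample cannot check it.

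\appendix
\section{Proofs of the main results}\label{app:A}

The letter $C$ denotes a finite constant that may change from line to line. We write $a\asymp b$ if $a/b$ is bounded above and away from zero, and we put $\bq_i=\bq(x_i)$.

Let $(K,X)$ have $P(K=k)=\rho_k$, with $X\sim G_k$ given $K=k$. We use $\Eb$ for its expectation too, so that $\sum_i\E f(k_i,x_i)=n\Eb f(K,X)$. Let $\bs_k(x)$ be the gradient of $\log w_k(x,\bth)$ at $\bth^*$. Its $j$th block is $\{\ind(k=j)-w_j(x,\bth^*)\}\bq(x)$, for $1\le j\le m$. Since $P(K=k\mid X)=w_k(X,\bth^*)$, we have $\Eb[\bs_K(X)\mid X]=\mathbf0$. Put
\[
J=\Eb[\bs_K(X)\bs_K^\top(X)],\qquad \bnu_n=n^{-1/2}\sum_i\bs_{k_i}(x_i)=O_p(1).
\]
For all $\bth$, the first two derivatives of $\log w_k(x,\bth)$ are bounded by $C\|\bq(x)\|$ and $C\|\bq(x)\|^2$. Condition (ii) gives $\max_i\|\bq_i\|=o_p(\sqrt n)$.

\subsection{Proof of Lemma~\ref{lem:rep}}

\begin{proof}
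Take any $\bth$ and positive weights $p_i$ with sum one. Put $c_k=\sum_ip_iw_k(x_i,\bth)$ and $F_{ki}=p_iw_k(x_i,\bth)/c_k$. The probability vectors $(F_{ki})_i$ form a DRM on the data, whose parameter differs from $\bth$ only in the intercepts. Its log-EL is $\sum_i\log F_{k_ii}$, and
\[
\sum_i\log p_i+\cD_n(\bth)=\sum_i\log F_{k_ii}+\sum_kn_k\log c_k .
\]
As $\sum_kc_k=1$, the last sum is at most $\sum_kn_k\log\rho_k$. Conversely, every DRM on the data arises from its own parameter and $p_i=\sum_k\rho_kF_{ki}$, and then $c_k=\rho_k$.

The null constraint on $(F_{ri})_i$ is $\sum_ip_iw_r(x_i,\bth)\{\ind(x_i\le\xi)-\tau\}=0$. With or without it, the supremum of $\ell_n$ is therefore the supremum of $\sum_i\log p_i+\cD_n(\bth)-\sum_kn_k\log\rho_k$. This proves \eqref{rep}, and the same argument applies to several constraints. A single constraint can be met by positive weights exactly when there are observations on both sides of $\xi$.
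\end{proof}

\subsection{Two standard expansions}

\begin{lem}\label{lem:dual}
Under Conditions (i) and (ii), $J$ is positive definite and $\tilde\bth$ exists with probability tending to one. Uniformly for bounded $\bt$,
\[
\Delta_n(\bth^*+\bt/\sqrt n)=(\bt-J^{-1}\bnu_n)^\top J(\bt-J^{-1}\bnu_n)+o_p(1).
\]
If $1\le c_n=o(n)$, then $\sup\{\|\bth-\bth^*\|:\Delta_n(\bth)\le c_n\}=O_p(\sqrt{c_n/n})$.
\end{lem}

\begin{proof}
With $\bt_0=\mathbf0$, we have $\bt^\top J\bt=\Eb\operatorname{Var}\{\bt_K^\top\bq(X)\mid X\}$. This vanishes only if $\bt_k^\top\bq=0$ almost everywhere for all $k$, that is, only if $\bt=\mathbf0$.

By the uniform law of large numbers, $-n^{-1}\nabla^2\cD_n$ converges uniformly near $\bth^*$ to a continuous matrix that equals $J$ at $\bth^*$. Hence, for some $c>0$ and with probability tending to one,
\[
\cD_n(\bth)-\cD_n(\bth^*)\le\sqrt n\,\|\bnu_n\|\,\|\bth-\bth^*\|-cn\|\bth-\bth^*\|^2
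\]
on a fixed ball around $\bth^*$. As $\cD_n$ is concave, this gives the existence of $\tilde\bth$ and the last assertion. Taylor's formula gives the expansion.
\end{proof}

\begin{lem}\label{lem:EL}
If $1+\lambda^\top z_i>0$ for all $i$, then $\cE\{z_i\}\ge2\sum_i\log(1+\lambda^\top z_i)$. Next, suppose that $M=\sum_iz_iz_i^\top$ is nonsingular, and put
\[
S=\sum_iz_i,\qquad Q=S^\top M^{-1}S,\qquad \eta=\big(Q\max_iz_i^\top M^{-1}z_i\big)^{1/2}.
\]
If $\eta<1/16$, then $|\cE\{z_i\}-Q|\le128\eta Q$.
\end{lem}

\begin{proof}
For feasible weights, the numbers $np_i(1+\lambda^\top z_i)$ have average one, so their product is at most one. This is the first claim.

For the second we may take $M$ to be the identity and $S\ne0$. Let $f(\lambda)=\sum_i\log(1+\lambda^\top z_i)$. On the ball $\|\lambda\|\le4\|S\|$ we have $|\lambda^\top z_i|\le4\eta<1/4$, and therefore
\[
\big|f(\lambda)-\lambda^\top S+\|\lambda\|^2/2\big|\le\sum_i|\lambda^\top z_i|^3\le64\eta Q .
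\]
Thus $f<0=f(0)$ on the boundary, and $f$ has an interior maximizer $\hat\lambda$ with $|2f(\hat\lambda)-Q|\le128\eta Q$. The weights $1/\{n(1+\hat\lambda^\top z_i)\}$ are feasible, so $\cE\{z_i\}=2f(\hat\lambda)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:iff}}

\begin{proof}
Clearly (a) implies (b). We first rewrite (c), and then prove that (c) implies (a) and that (b) implies (c).

\medskip\noindent{\bf A Lindeberg form of (c).}
Let $\phi(y)=\min(y^2,|y|)$. Following Klass \cite{Klass}, define $b_n>0$ by $n\Eb\phi(\psi_n/b_n)=1$. Put
\[
y=\psi_n/b_n,\qquad y'=y\ind(|y|\le1),\qquad y_i=y(x_i),\qquad y_i'=y'(x_i).
\]
Note that $\Eb y=0$. We claim that (c) is equivalent to
\begin{equation}\label{Lind}
n\Eb[\,|y|\ind(|y|>\epsilon)]\to0\quad\text{for every }\epsilon>0 .
\end{equation}
Splitting at $|y_i|=1$ gives $\E(\sum_iy_i^2)^{1/2}\le2$. So (c) implies $\E\max_i|y_i|\to0$. By independence,
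\[
\E\max_i|y_i|\ge P(\max_i|y_i|\le\epsilon)\;n\Eb[\,|y|\ind(|y|>\epsilon)],
\]
and \eqref{Lind} follows. Conversely, \eqref{Lind} gives $\E\max_i|y_i|\to0$, $n\Eb y'\to0$, $n\Eb y'^2\to1$ and $n\Eb y'^4\to0$. Hence $\sum_iy_i^2\to1$ in probability, and (c) follows.

\medskip\noindent{\bf Sufficiency.}
Assume \eqref{Lind}. With probability tending to one, $y_i=y_i'$ for all $i$. Let $y_i(\bt)=y_i\,w_r(x_i,\bth^*+\bt/\sqrt n)/w(x_i)$. Uniformly in $i$ and in bounded $\bt$,
\[
y_i(\bt)=y_i\big\{1+n^{-1/2}\bs_r^\top(x_i)\bt+O_p(\|\bq_i\|^2/n)\big\}.
\]
The remainder terms sum to $O_p(\max_i|y_i|)=o_p(1)$.

The row vector $B_n=\sqrt n\,\Eb[y'\bs_r^\top]$ is bounded, by the Cauchy--Schwarz inequality. It is the mean of $n^{-1/2}\sum_iy_i'\bs_r^\top(x_i)$, whose total variance is at most $\Eb[y'^2\|\bs_r\|^2]$. This tends to zero by dominated convergence, since $|y'|\le1$ and $\Eb y'^2\le1/n$. With $Y_n=\sum_iy_i'=O_p(1)$, we obtain
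\[
\sum_iy_i(\bt)=Y_n+B_n\bt+o_p(1),\qquad\sum_iy_i^2(\bt)=1+o_p(1),\qquad\max_i|y_i(\bt)|=o_p(1).
\]
By Lemma~\ref{lem:EL}, $\cE\{y_i(\bt)\}=(Y_n+B_n\bt)^2+o_p(1)$. Taking $\bt=\mathbf0$ in \eqref{rep} shows that $R_n=O_p(1)$. By Lemma~\ref{lem:dual}, the infimum in \eqref{rep} may then be restricted to $\|\bt\|=O_p(1)$. Minimizing the sum of the two quadratics gives
\begin{equation}\label{quad}
R_n=\frac{(Y_n+B_nJ^{-1}\bnu_n)^2}{1+B_nJ^{-1}B_n^\top}+o_p(1).
\end{equation}

The numerator is the square of $\sum_if(k_i,x_i)$, where $f(k,x)=y'(x)+n^{-1/2}B_nJ^{-1}\bs_k(x)$. The two terms of $f$ are orthogonal under $\Eb$, so $n\Eb f^2=1+B_nJ^{-1}B_n^\top+o(1)$.

Because the sample sizes are fixed, we must check the mean of $f$ within each sample. For $j\ge1$, let $e_j$ select the intercept of the $j$th block, and write $w_j=w_j(X,\bth^*)$. Then $\ind(K=j)=w_j+\bs_K^\top e_j$, and
\[
\Eb[f\ind(K=j)]=\Eb[y'w_j]+n^{-1/2}B_ne_j=\ind(r=j)\,\Eb y'=o(1/n).
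\]
Since $\Eb f=\Eb y'$, the same order holds for $j=0$. Both terms of $f$ satisfy Lindeberg's condition, by \eqref{Lind} and Condition (ii). The central limit theorem and \eqref{quad} now give (a).

For $l$ hypotheses, stack the $l$ functions $y'$ and the $l$ rows $B_n$, each formed with its own target population. Put $\Gamma_n=n\Eb[y'y'^\top]$. Since $n\Eb\|y'\|^4\to0$, we have $\sum_iy_iy_i^\top=\Gamma_n+o_p(1)$. The eigenvalues of $\Gamma_n$ are therefore bounded away from zero for large $n$. The same steps express $R_n$, up to $o_p(1)$, as the quadratic form in $\sum_if(k_i,x_i)$ with matrix $(\Gamma_n+B_nJ^{-1}B_n^\top)^{-1}$. That sum has mean $o(1)$ and covariance $\Gamma_n+B_nJ^{-1}B_n^\top+o(1)$, and it satisfies Lindeberg's condition. The limit is $\chi^2_l$.

\medskip\noindent{\bf Necessity.}
Assume (b). Since $P(\chi_1^2>t)\le e^{-t/2}$, there is a constant $C_0\ge1$ such that
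\begin{equation}\label{tail}
\limsup_nP(R_n>t)\le C_0e^{-t/2}\quad\text{for all }t\ge0 .
\end{equation}
Suppose that \eqref{Lind} fails. Pass to a subsequence along which $\tau_n$ converges and $n\Eb[\,|y|\ind(|y|>\epsilon)]\ge\kappa$ for some $\epsilon,\kappa>0$.

Let $A_n=\{x\le\xi_n\}$. Splitting at $y=1$ and using the Cauchy--Schwarz inequality,
\begin{equation}\label{bn}
n\rho_r\tau_n(1-\tau_n)/b_n=n\Eb[y\ind_{A_n}]\le1+\{n\Gb(A_n)\}^{1/2}.
\end{equation}
If the limit of $\tau_n$ were in $(0,1)$, then $b_n\to\infty$. This is impossible, because $|\psi_n|\le1$. Replacing $A_n$ by its complement and $y$ by $-y$ if needed, we may assume that $\tau_n\to0$.

The measures $G_r$ and $\Gb$ are equivalent, so $\Gb(A_n)\to0$. Then \eqref{bn} gives $\eta_n:=\sqrt n\,\tau_n/b_n\to0$. We have $y\ge0$ on $A_n$ and $-\eta_n/\sqrt n\le y\le0$ elsewhere. Consequently, for large $n$,
\begin{equation}\label{facts}
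n\Eb[y\ind(y>\epsilon)]\ge\kappa,\qquad \max_i\E|y_i|\le C\eta_n/\sqrt n ,
\end{equation}
and
\begin{equation}\label{negl}
\sqrt n\,\Eb[\,|y'|\,\|\bq\|\,]\le\{\Eb[\|\bq\|^2\ind_{A_n}]\}^{1/2}+\eta_n\Eb\|\bq\|\to0 .
\end{equation}
Fix $a\ge\max(2,2/\epsilon)$, and define
\[
\zeta(y)=(1-ay)\,\ind(1-ay\ge a^{-2}),\qquad\Lambda=\prod_i\zeta(y_i).
\]
We bound $\E[\Lambda\ind(\log\Lambda\le4a^2)]$ from above and from below.

On $\{\Lambda>0\}$ we have $y_i=y_i'$ and $1-ay_i\ge a^{-2}$ for all $i$. On this event, \eqref{negl} gives $\sum_i|y_i(\bt)-y_i|=o_p(1)$ uniformly for bounded $\bt$. Lemma~\ref{lem:EL} with $\lambda=-a$ then yields $\cE\{y_i(\bt)\}\ge2\log\Lambda-o_p(1)$.

Fix $s\ge1$. On $\{R_n\le2s-2\}$, the infimum in \eqref{rep} may be restricted to $\|\bt\|=O_p(1)$, by Lemma~\ref{lem:dual}. Hence $P(\log\Lambda>s,\ R_n\le2s-2)\to0$. By \eqref{tail} and the reverse Fatou lemma,
\begin{equation}\label{upper}
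\limsup_n\E[\Lambda\ind(\log\Lambda\le4a^2)]
\le e+\int_1^{4a^2}e^s\,C_0e^{-(s-1)}\,ds\le4eC_0a^2 .
\end{equation}

For the lower bound, let $\mu_i=\E\zeta(y_i)-1$. Since $|\zeta(y)-1|\le2a|y|$, \eqref{facts} gives $\max_i|\mu_i|=o(n^{-1/2})$. Also,
\[
\zeta(y)-1+ay=(ay-1)\ind(ay>1-a^{-2})\ge\tfrac12ay\,\ind(y>\epsilon)-a^{-2}\ind\{y>1/(2a)\}.
\]
The definition of $b_n$ gives $n\Gb\{y>1/(2a)\}\le4a^2$. As $\Eb y=0$, it follows that
\begin{equation}\label{mass}
\log\E\Lambda=\sum_i\mu_i+o(1)\ge a\kappa/2-4+o(1).
\end{equation}

Let $P^*$ have density $\Lambda/\E\Lambda$ with respect to $P$. Under $P^*$ the $y_i$ are independent, and the law of $y_i$ is tilted by $\zeta/(1+\mu_i)$. On the range of $y$, for large $n$,
\[
0\le\zeta(y)\le2,\qquad-y\zeta(y)\le-y+2a\phi(y),\qquad y^2\zeta(y)\le2\phi(y).
\]
Moreover, $\max_i|\mu_i|\sum_i\E|y_i|\to0$ by \eqref{facts}. So under $P^*$, the sum $-\sum_iy_i$ eventually has mean at most $2a+1$ and variance at most $3$. By Chebyshev's inequality, it is at most $2a+4$ with probability at least $2/3$. Since $\log\Lambda\le-a\sum_iy_i$ and $a\ge2$, we get $P^*(\log\Lambda\le4a^2)\ge2/3$. With \eqref{mass},
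\[
\liminf_n\E[\Lambda\ind(\log\Lambda\le4a^2)]\ge\tfrac23\,e^{a\kappa/2-4}.
\]
Neither $\kappa$ nor $C_0$ depends on $a$, so this contradicts \eqref{upper} when $a$ is large.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reach}}

From now on we work on the scale $U_i=\Gb(x_i)$ and $u=\Gb(\xi)$. Under Condition (iii), $x_i=\Gb^{-1}(U_i)$ almost surely, and $U=\Gb(X)$ is uniform under $\Gb$. The estimating function at the true level is
\[
\psi=W(U)\{\ind(U\le u)-\tau(u)\},\qquad\tau(u)=\rho_r^{-1}\int_0^uW(v)\,dv .
\]
The function $W$ is left-continuous, piecewise monotone, at most one, and bounded away from zero on compact subsets of $(0,1)$. Near zero it is either nondecreasing or bounded away from zero. Hence, with $\mathrm{TV}$ denoting total variation,
\begin{equation}\label{W1}
\sup_{v\le u}W(v)+\mathrm{TV}_{(0,u]}(W)\le CW(u),\qquad\tau(u)\le CuW(u),\qquad\sup|\psi|\le CW(u)
\end{equation}
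for $0<u\le1/2$. The upper tail is treated by the reflection $u\mapsto1-u$.

We also use a simple sufficient condition. If
\begin{equation}\label{suff}
\sup\psi_n^2=o(n\Eb\psi_n^2),
\end{equation}
then $b_n^2=n\Eb\psi_n^2$ for large $n$, and \eqref{Lind} holds.

\begin{proof}
Let $t_*=\min_kt_k>0$. For each $t\ge0$,
\[
\int_0^1W^{-t}=\Eb w^{-t}\asymp\sum_k\E_0\big[h_k^{1+t}(X,\bth^*)\,h_r^{-t}(X,\bth^*)\big].
\]
This is finite for $t<t_*$ and infinite for $t>t_*$.

(a) Choose $t<t_*$ with $\beta t/(1+t)>1$. For any set $A$, H\"older's inequality gives
\[
\Gb(A)\le\{\rho_rG_r(A)\}^{t/(1+t)}\,(\Eb w^{-t})^{1/(1+t)} .
\]
Apply this to the side of $\xi_n$ that has $G_r$-probability $\underline\tau_n$. The expected number of pooled observations on that side tends to zero, and Lemma~\ref{lem:rep} gives the claim.

(b) If $t_*<\infty$, there is an endpoint at which $W^{-t}$ is nonintegrable for every $t>t_*$. We may take it to be $0$. Then
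\begin{equation}\label{index}
\limsup_{u\to0}\frac{\log W(u)}{\log u}\ge\frac1{t_*}.
\end{equation}
Otherwise $W(u)\ge u^s$ near zero for some $0<s<1/t_*$, and $W^{-t}$ would be integrable there for $t_*<t<1/s$. If $t_*=\infty$, then \eqref{index} is trivial.

For fixed $0<t<t_*$, \eqref{W1} gives $uW(u)^{-t}\le C\int_0^uW^{-t}\le C$. Thus $|\log W|\le C\log n$ on $[1/n,1/2]$.

Let $k=\lceil\log n\rceil$, and consider the grid $jk/n$, $j=1,\ldots,k^2$. For large $n$, $W$ is monotone on $(0,k^3/n]$. So for some $j<k^2$, $\log W$ changes by at most $C\log n/(k^2-1)\le\log2$ between $jk/n$ and $u_n=(j+1)k/n$. Take $\xi_n=\Gb^{-1}(u_n)$. Then
\[
n\Eb\psi_n^2\ge(1-\tau_n)^2\,k\,W^2(u_n)/4 .
\]
With \eqref{W1}, this proves \eqref{suff}, and hence the chi-square limit.

It remains to find the exponent. Put $\bar u_n=8(\log n)^3/n\ge u_n$. For every small $u$ there is an admissible $n$ with $u/2\le\bar u_n\le u$, because ratios of consecutive terms tend to one. For this $n$ we have $\tau_n\le\tau(u)\le CuW(u)$, and $\log n\sim\log(1/u)$ as $u\to0$. By \eqref{index}, the upper limit in (b) is at least $1+1/t_*=\gamma$. By (a), it is at most $\gamma$.
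\end{proof}

\subsection{Proof of Theorem~\ref{thm:count}}

\begin{proof}
Put $V(u)=\int_0^uW^2$. Iterating Condition (iv) and using \eqref{W1}, we find that for $0<v\le u\le1/2$,
\begin{equation}\label{W2}
C^{-1}(v/u)^C\le\frac{W(v)}{W(u)}\le C,\qquad\tau(u)\asymp uW(u),\qquad V(u)\asymp uW^2(u).
\end{equation}
By taking subsequences and reflecting, we may assume that $u_n=\Gb(\xi_n)\le1/2$. Then $1-\tau_n\ge1-\tau(1/2)>0$, and
\begin{equation}\label{var}
\Eb\psi_n^2=(1-\tau_n)^2V(u_n)+\tau_n^2\int_{u_n}^1W^2\asymp u_nW^2(u_n).
\end{equation}
If $nu_n\to\infty$, then \eqref{suff} holds and the limit is $\chi^2_1$. If $nu_n$ is bounded along a subsequence, then $P(x_{(1)}>\xi_n)=\prod_k\{1-G_k(\xi_n)\}^{n_k}$ stays away from zero along it. On that event $R_n=\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:power}}

\begin{proof}
(a) The order of $v_n$ follows from \eqref{W2} and \eqref{var}. For large $n$ we have $\tau_nv_n=b_n/n_r$. Changing the hypothesized level thus subtracts $\delta w_r(x_i,\bth^*+\bt/\sqrt n)/n_r$ from $y_i(\bt)$. These terms are uniformly $O(1/n)$, and they sum to $\delta+o_p(1)$. So \eqref{quad} holds with $Y_n-\delta$ in place of $Y_n$. The derivation of \eqref{negl} used only $\tau_n\to0$, and it shows that $B_n\to0$. The claim follows.

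(b) The density ratios change only by constant factors, which the intercepts absorb. The claim about the odds is immediate. With $p=G_k(\xi)$, the squared Hellinger affinity of $G_k$ and $G_k^c$ is
\[
\frac{(1-p+\sqrt c\,p)^2}{1-p+cp}=1-\frac{p(1-p)(\sqrt c-1)^2}{1-p+cp}\ge1-p(\sqrt c-1)^2 .
\]
The squared affinity of the two joint laws is therefore at least $1-n\Gb(\xi)(\sqrt c-1)^2$. The squared total variation distance is at most one minus the squared affinity.
\end{proof}

\section{Calibration of the confidence band}\label{app:B}

This appendix proves Theorem~\ref{thm:band}. As in the one-sample argument \cite{WK}, we isolate the part of the range that determines the supremum and use a Gaussian approximation there. The new points are the weights $W$, which change the time scale, and the profiling over $\bth$. We use three known results.

\begin{enumerate}[(F1)]
\item The ratio of the binomial $(n,p)$ probability function to the Poisson $(np)$ probability function is at most $1/(1-p)$ \cite{DW}.
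\item A unit-rate Poisson process $\Pi$ and a Brownian motion $\mathbb B$ can be coupled so that, almost surely,
\[
\sup_{t\ge0}|\Pi(t)-t-\mathbb B(t)|/\log(2+t)<\infty .
\]
This is the Koml\'os--Major--Tusn\'ady approximation \cite[Section 7.5]{EK}.
\item Let $\mathbb O$ be the continuous centred Gaussian process with covariance $e^{-|s-t|/2}$. As $T\to\infty$ \cite{DE,CH},
\[
P\Big\{\sup_{0\le s\le T}\mathbb O^2(s)\le2\log T+\log\log T+z\Big\}\to\exp(-\pi^{-1/2}e^{-z/2}).
\]
\end{enumerate}

\subsection{The weighted counting process}

Put $L=\log n$ and $I=[L/n,1/L]$. Let $\mathcal N(u)=\#\{i:U_i\le u\}$, and define
\[
Z(u)=\frac{\sum_{U_i\le u}W(U_i)-n_r\tau(u)}{\sqrt{nV(u)}} .
\]
Let $Z_+$ be the same process for the reflected data and weights. Put $n_*=n/\{W(1/n)W(1-1/n)\}$, and let $c_n^*(z)$ be $\hat c_n(z)$ with $n_*$ in place of $\hat n$. By \eqref{W2}, $\log n_*\asymp L$.

\begin{lem}\label{lem:proc}
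Let $I_0=[U_{(1)},1/2]$. Under Conditions (i) to (iv),
\begin{gather}
\sup_{I_0}Z^2=O_p(\log L),\qquad\sup_{I_0\setminus I}Z^2=O_p(\log\log L),\label{P1}\\
\sup_{u\in I}\bigg|\frac{\sum_{U_i\le u}W^2(U_i)}{nV(u)}-1\bigg|=O_p(L^{-1/3}),\qquad
\sup_{u\in I_0}\frac{\mathcal N(u)W(u)}{\sum_{U_i\le u}W(U_i)}=O_p(1),\label{P2}\\
P\Big\{\sup_I\max(Z^2,Z_+^2)\le c_n^*(z)\Big\}\to\exp(-2\pi^{-1/2}e^{-z/2}).\label{P3}
\end{gather}
\end{lem}

\begin{proof}
Replace the $n_k$ by independent Poisson variables with means $n_k$. The $U_i$ then form a Poisson process of rate $n$. Suppose that a set has probability $p_k<1$ in sample $k$. By (F1), the original law of the points in this set has density at most $\prod_k(1-p_k)^{-1}$ with respect to the Poisson law.

For the set $(0,1/2]$ this bound is a constant, so $O_p$ statements transfer from the Poisson model. For $(0,1/L]\cup[1-1/L,1)$ it tends to one, so the total variation distance tends to zero. It is therefore enough to work in the Poisson model. There $\mathcal N(u)=\Pi(nu)$, and the two tails are independent.

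Integration by parts, (F2), \eqref{W1} and \eqref{W2} give, uniformly for $0<u\le1/2$,
\begin{equation}\label{KMT}
Z(u)=\frac{\int_0^uW(v)\,d\mathbb B(nv)}{\sqrt{nV(u)}}+O_p\Big\{\frac{\log(2+nu)}{\sqrt{nu}}\Big\}.
\end{equation}
As a process, the first term has the law of $\mathbb O\{\log V(u)\}$. The remainder is $O_p(L^{-1/3})$ on $I$. It is $O_p(1)$ on $I_0$, because $1/(nU_{(1)})=O_p(1)$.

With probability tending to one, $I_0\setminus I$ lies in $[1/(nL),L/n]\cup[1/L,1/2]$. By \eqref{W2}, $\log V$ increases by $O(\log L)$ on each of these two intervals. On $I$ it increases by
\[
T_-=\log n-2\log W(1/n)+O(\log L)\asymp L .
\]
Now (F3) gives \eqref{P1}.

The corresponding length $T_+$ for the upper tail satisfies $T_-+T_+=2\log n_*+O(\log L)$. Furthermore,
\[
c_n^*(z)=2\log T_\pm+\log\log T_\pm+z-2\log(T_\pm/\log n_*)+o(1).
\]
The convergence in (F3) is uniform in $z$, since the limit is continuous. By \eqref{KMT} and independence, the probability in \eqref{P3} equals
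\[
\exp\{-\pi^{-1/2}e^{-z/2}(T_-+T_+)/\log n_*\}+o(1).
\]
This proves \eqref{P3}.

The first part of \eqref{P2} follows by integration by parts from $\sup_t|\Pi(t)-t|/(1+t)^{2/3}<\infty$. For the second part, let $\Gamma_1<\Gamma_2<\cdots$ be the arrival times of $\Pi$, and put $j=\lceil\mathcal N(u)/2\rceil$. Then $nu<\Gamma_{2j+1}$. Hence at least $\mathcal N(u)/2$ of the points $U_i\le u$ satisfy $U_i/u\ge\inf_j\Gamma_j/\Gamma_{2j+1}$. This infimum is almost surely positive, and \eqref{W2} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:band}}\label{app:B2}

\begin{proof}
Write $R(u)=R_n(\xi,G_r(\xi))$ for $u=\Gb(\xi)$, and put $\psi_i=W(U_i)\{\ind(U_i\le u)-\tau(u)\}$. We treat $u\in I_0$; the upper half of the range is symmetric. All orders below are uniform in $u$. Since $\sum_iW(U_i)=n_r+O_p(\sqrt n)$, \eqref{W2} gives
\begin{equation}\label{sumpsi}
\{nV(u)\}^{-1/2}\sum_i\psi_i=Z(u)+O_p(\sqrt u).
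\end{equation}

\medskip\noindent{\bf A bound on the whole range.}
Let $S_1=\sum_{U_i\le u}\psi_i$, $S_2=\sum_{U_i>u}|\psi_i|$ and $c=S_2/S_1$. Take weights proportional to $c$ for $U_i\le u$ and to $1$ otherwise. They satisfy $\sum_ip_i\psi_i=0$, so
\begin{align*}
\tfrac12\cE\{\psi_i\}&\le n\log\{1+\mathcal N(u)(c-1)/n\}-\mathcal N(u)\log c\\
&\le\mathcal N(u)\frac{(c-1)^2}c=\frac{\mathcal N(u)(\sum_i\psi_i)^2}{S_1S_2}.
\end{align*}
By \eqref{P2}, $\mathcal N(u)/S_1=O_p\{1/W(u)\}$. Also $S_2\ge\tau(u)\sum_{U_i>1/2}W(U_i)$, so $1/S_2=O_p[1/\{nuW(u)\}]$. Taking $\bth=\bth^*$ in \eqref{rep} and using \eqref{sumpsi}, we get $R(u)\le O_p(1)\{1+Z^2(u)\}$. By \eqref{P1},
\begin{equation}\label{crude}
\sup_IR=O_p(\log L),\qquad\sup_{I_0\setminus I}R=O_p(\log\log L).
\end{equation}
As $c_n^*(z)\sim2\log L$, the set $I_0\setminus I$ does not affect the limit.

\medskip\noindent{\bf An expansion on $I$.}
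Apply Lemma~\ref{lem:dual} with $c_n=(\log L)^{3/2}$, and use \eqref{crude}. With probability tending to one, the infimum in \eqref{rep} may be restricted, for all $u\in I$, to the ball $\|\bth-\bth^*\|\le n^{-1/2}\log L$. This ball also contains $\tilde\bth$.

On the ball, $w_r(x_i,\bth)=W(U_i)(1+\delta_i)$, where
\begin{equation}\label{delta}
|\delta_i|\le Cn^{-1/2}\|\bq_i\|\log L,\qquad\max_i|\delta_i|=O_p(n^{-1/6}\log L),
\end{equation}
by the third moment assumption. From \eqref{W1}, \eqref{W2} and \eqref{P2},
\[
\sum_i\psi_i^2=nV(u)\{1+O_p(L^{-1/3})\},\qquad\max_i\psi_i^2\le CnV(u)/L .
\]
H\"older's inequality gives $\Eb[\|\bq\|^2\ind(U\le1/L)]\le CL^{-1/3}$. Therefore
\begin{align*}
\sum_i|\psi_i\delta_i|
&\le\frac{C\log L}{\sqrt n}\Big[\Big(\sum_i\psi_i^2\Big)^{1/2}\Big(\sum_{U_i\le1/L}\|\bq_i\|^2\Big)^{1/2}+\tau(u)\sum_i\|\bq_i\|\Big]\\
&=\sqrt{nV(u)}\;O_p(L^{-1/6}\log L).
\end{align*}
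Now apply Lemma~\ref{lem:EL} to $z_i=\psi_i(1+\delta_i)$. By \eqref{P1} and \eqref{sumpsi}, we have $Q=Z^2(u)+o_p(1)$ and $\eta=O_p\{(\log L/L)^{1/2}\}$. Hence $\cE\{z_i\}=Z^2(u)+o_p(1)$, uniformly over the ball. Since $\Delta_n\ge0$ and $\Delta_n(\tilde\bth)=0$,
\[
\sup_{u\in I}|R(u)-Z^2(u)|=o_p(1).
\]
Together with \eqref{P3} and \eqref{crude}, this proves \eqref{gumbel} with $c_n^*(z)$ in place of $\hat c_n(z)$.

Finally, $\log(nU_{(1)})=O_p(1)$. By \eqref{W2} and \eqref{delta},
\[
\log w_r(x_{(1)},\tilde\bth)=\log W(1/n)+O_p(1),
\]
and similarly at $x_{(n)}$. So $\log\hat n=\log n_*+O_p(1)$ and $\hat c_n(z)=c_n^*(z)+o_p(1)$. This proves \eqref{gumbel}.

\medskip\noindent{\bf The width.}
Let $\kappa_n/n\le u\le1/2$ and $R_n(\xi,\tau)\le\hat c_n(z)$. By \eqref{rep}, there are a parameter $\bth$ and weights $p_i$ with
\[
\Delta_n(\bth)-2\sum_i\log(np_i)\le\hat c_n(z)+1,\qquad
\tau=\frac{\sum_{U_i\le u}np_iw_r(x_i,\bth)}{\sum_inp_iw_r(x_i,\bth)} .
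\]
By Lemma~\ref{lem:dual} and \eqref{delta}, $w_r(x_i,\bth)=W(U_i)\{1+o_p(1)\}$ uniformly. Moreover,
\[
\sum_i(\sqrt{np_i}-1)^2=2\sum_i(1-\sqrt{np_i})\le-\sum_i\log(np_i)=O_p(\log L).
\]
The triangle inequality and \eqref{W1} give
\[
\Big|\Big\{\sum_{U_i\le u}np_iW(U_i)\Big\}^{1/2}-\Big\{\sum_{U_i\le u}W(U_i)\Big\}^{1/2}\Big|^2=O_p\{W(u)\log L\}=o_p\{n\tau(u)\},
\]
where the last step uses \eqref{W2} and $nu/\log L\to\infty$. By \eqref{P1}, $\sum_{U_i\le u}W(U_i)=n_r\tau(u)\{1+o_p(1)\}$. Thus the numerator of $\tau$ is $n_r\tau(u)\{1+o_p(1)\}$. The same triangle inequality over all $i$, with $W\le1$, shows that the denominator is $n_r\{1+o_p(1)\}$.

Hence $\tau/\tau(u)\to1$ in probability, uniformly. Since $1-\tau(u)\ge1-\tau(1/2)>0$, this proves \eqref{width} on the lower half of the range. Reflection gives the upper half.
\end{proof}

\end{document}
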